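\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pc}{\mathsf{c}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
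\title{A dichotomy for overlap concentration\\ in dilute spin models with random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spin models with finitely many spin values and bounded multi-body interactions on sparse Erd\H{o}s--R\'enyi hypergraphs, in an i.i.d.\ random field. Suppose the interaction satisfies the FKG lattice condition for some ordering of the spin values. A known argument then shows that, whatever the random field, the thermal fluctuations of all multi-overlaps vanish on average over an additional homogeneous field. We prove that no other interaction has this property. Every other interaction admits a random field, of strength proportional to the mean degree, in which the overlap fails to concentrate at all large degrees and low temperatures. For Ising spins this field can be taken Gaussian. Small homogeneous fields and infinitesimal i.i.d.\ one-body perturbations do not restore concentration. In particular, for every $p\ge3$ the dilute $p$-spin ferromagnet in a centred Gaussian field has a phase with broken replica symmetry, whose onset we locate exactly in the limit of large degree and low temperature. The main tool holds at every degree and positive temperature, with no symmetry or convexity assumption: overlap concentration forces de Almeida--Thouless stability.
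\end{abstract}

\tableofcontents

\section{Introduction}

A basic question about a disordered spin model is whether it has a spin glass phase. In mean-field theory the answer is read from the overlaps of independent samples, or replicas, $\sigma^{(1)},\sigma^{(2)},\dots$ of the Gibbs measure. For Ising spins these are $Q_k=\frac1n\sum_i\sigma_i^{(1)}\cdots\sigma_i^{(k)}$. They concentrate in a replica symmetric phase. When replica symmetry is broken they keep fluctuating, even after a small field has been added to remove ordinary phase coexistence \cite{MM}.

Whether a random field can turn a ferromagnet into a spin glass was debated for a long time. For the random field Ising model (RFIM) it cannot. Krzakala, Ricci-Tersenghi and Zdeborov\'a \cite{KRZ} used the Fortuin--Kasteleyn--Ginibre (FKG) inequality to bound the spin glass susceptibility by the ferromagnetic one, and Chatterjee \cite{Cha} proved concentration of $Q_2$. Barbier, Chan and Macris \cite{BCM} proved concentration of all the $Q_k$, under small one-body perturbations, for multi-body ferromagnets in non-negative fields. They proposed two extensions. One concerns the Nishimori line and was taken up in \cite{BP}. The other is the dilute $p$-spin ferromagnet in a random field of both signs.

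The FKG inequality fails for that model when $p\ge3$. Cavity computations on random regular graphs in fact predict a spin glass phase for the three-body ferromagnet in a random field \cite{MNZK}, and also for the random field XY model \cite{LPR}. This raises a general question. Is the FKG inequality only a convenient way to prove concentration, or is it the reason why concentration holds?

We answer this question for all bounded interactions between finitely valued spins on sparse Erd\H{o}s--R\'enyi hypergraphs. An interaction is replica symmetric in every random field, at every degree and temperature, \emph{if and only if} it satisfies the FKG lattice condition for some ordering of the spin values (Theorem~\ref{thm:dich}). Any violation of the condition, however weak or rare, produces a spin glass phase in a suitable field at large degree and low temperature. For the $p$-spin ferromagnet with $p\ge3$ a centred Gaussian field suffices, and the critical field strength is explicit in the limit of large degree and low temperature (Theorem~\ref{thm:pspin}). So the extension proposed in \cite{BCM} is false for every $p\ge3$.

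Both results rest on a general criterion (Theorem~\ref{thm:AT}). If the overlap concentrates, then the limiting distribution of the marginals solves the cavity equation and is stable in the sense of de Almeida and Thouless \cite{AT,Tho}. That concentration implies the cavity equation is known, see \cite{CP}. The stability is the new part. For the Sherrington--Kirkpatrick model, its necessity was proved by Toninelli \cite{Ton} and its sufficiency by Lopatto \cite{Lop}. For dilute models, the closest results we know concern solutions that are the same at every site, where the condition is the Kesten--Stigum bound. Coja-Oghlan, Efthymiou, Jaafari, Kang and Kapetanopoulos \cite{CEJKK} treat the uniform solution under symmetry, balance and convexity assumptions. Shriver \cite{Shr} shows that a homogeneous Markov chain beyond that bound cannot be modelled on a random regular graph. In our setting the marginals vary from site to site, they need not be local functions of the disorder, and the usual interpolation bounds are not available.

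We use a counting argument instead. Cut a fraction $\eps$ of the hyperedges and reveal a fraction $t$ of the spins. Under replica symmetry, the revealed spins near two vertices of a cut hyperedge share a mutual information of at most $O(t/\eps)$ on average, however large the neighbourhoods. For an unstable solution they share much more. The upper bound is in the spirit of the entropy inequalities for typical processes \cite{BS}; applying it to many replicas at once makes the cost of the unknown marginals negligible. The lower bound is a second moment computation related to robust reconstruction \cite{JM}. In strong fields the stability condition reduces to a finite matrix, and the equality case of the Perron--Frobenius theorem produces the ordering of the spin values. Supermodularity on a chain also marks the boundary in the complexity classification of \cite{DJKK}, and the passage from an orientation of pairs to a total order has a counterpart in \cite{KTZ}.

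Throughout, replica symmetry breaking means non-concentration of the overlap. We do not determine the overlap distribution in the glassy phase, and we do not claim that stability is sufficient for concentration.

Section~\ref{sec:models} gives the models and the theorems. The criterion is proved in Section~\ref{sec:AT} and applied in Section~\ref{sec:strong}. Some elementary estimates are collected in the appendix.

\section{Dilute spin models and replica symmetry breaking}\label{sec:models}

Let $\Omega$ be a set of $q\ge2$ spin values and let $p\ge2$. An \emph{interaction} is a random function $\theta:\Omega^p\to[-\Theta,\Theta]$, where $\Theta$ is a constant, whose law is invariant under permutations of the arguments. A \emph{field} is a random element $h$ of $\R^\Omega$, with law $\nu$. For $\sigma\in\Omega^n$ set
\begin{equation}\label{eq:H}
\mathcal H(\sigma)\equiv-\sum_{e=1}^{M}\theta_e\big(\sigma_{i(e,1)},\dots,\sigma_{i(e,p)}\big)-\sum_{i=1}^n h_i(\sigma_i).
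\end{equation}
Here $M\sim\mathrm{Poi}(dn/p)$, so that $d>0$ is the mean degree. The indices $i(e,j)$ are uniform in $[n]\equiv\{1,\dots,n\}$, the $\theta_e$ are copies of $\theta$, the $h_i$ have law $\nu_n$, and all these variables are independent. The permutation invariance is no restriction, because the indices are exchangeable. Mixed models are included, because $\theta$ may ignore some of its arguments.

We allow any sequence $\nu_n$ that converges weakly to $\nu$. This accounts for infinitesimal i.i.d.\ one-body perturbations, such as the Poisson perturbation of \cite{BCM}.

The Gibbs measure is $\mu\propto e^{-\beta\mathcal H}$ with $0<\beta<\infty$. We write $\la-\ra$ for the average over replicas and $\E$ for the average over the disorder. For $F:\Omega^k\to[-1,1]$ the multi-overlap $Q_F$, and the overlap $Q$, are
\[
Q_F\equiv\frac1n\sum_{i=1}^nF\big(\sigma_i^{(1)},\dots,\sigma_i^{(k)}\big),\qquad Q\equiv\frac1n\sum_{i=1}^n\one\big\{\sigma_i^{(1)}=\sigma_i^{(2)}\big\}.
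\]
For Ising spins each $Q_k$ is of the form $Q_F$, and $Q_2=2Q-1$.

For any probability measure $\mu$ on $\Omega^n$, let $\mu_i$ and $\mu_{ij}$ be the laws of $\sigma_i$ and of $(\sigma_i,\sigma_j)$, and put
\[
C_{ij}\equiv\mu_{ij}-\mu_i\otimes\mu_j,\qquad V(\mu)\equiv\frac1{n^2}\sum_{i,j}\|C_{ij}\|_2^2\in[0,1],\qquad \pi(\mu)\equiv\frac1n\sum_i\delta_{\mu_i}.
\]
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken entrywise. For the Gibbs measure we write $V_n$ and $\pi_n$. All thermal fluctuations are governed by $V_n$, since (Appendix~\ref{app:overlap})
\begin{equation}\label{eq:QV}
V_n\le\big\la(Q-\la Q\ra)^2\big\ra,\qquad
\big\la(Q_F-\la Q_F\ra)^2\big\ra\le\frac{k}{n^2}\sum_{i,j}\|C_{ij}\|_1\le kq\sqrt{V_n}.
\end{equation}

\begin{definition}
The model $(\theta,\nu,d,\beta)$ is \emph{glassy} if, for every sequence $\nu_n\to\nu$,
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \Prob\Big(\big\la(Q-\la Q\ra)^2\big\ra\le\delta\Big)=0.
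\]
In particular $\liminf_n\E\la(Q-\la Q\ra)^2\ra>0$.
\end{definition}

\begin{definition}
The interaction $\theta$ is \emph{monotone} if there is a deterministic total order on $\Omega$ such that, almost surely, $\theta(s\vee s')+\theta(s\wedge s')\ge\theta(s)+\theta(s')$ for all $s,s'\in\Omega^p$.
\end{definition}

\begin{example}
The $p$-spin ferromagnet $\theta=J\sigma_1\cdots\sigma_p$, $J>0$, is monotone only for $p=2$. A mixed ferromagnet is not monotone as soon as it has a positive density of terms of order three or more. The interaction $J_2(\sigma_1\sigma_2+\sigma_2\sigma_3+\sigma_1\sigma_3)+J_3\sigma_1\sigma_2\sigma_3$ is monotone exactly when $J_2\ge|J_3|$. The Potts ferromagnet is monotone only for $q=2$.
\end{example}

We can now state the main result. Its first part is the argument of \cite{KRZ,Cha,BCM}, included for comparison.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $\theta$ be an interaction.
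\begin{enumerate}
\item[(i)] Suppose $\theta$ is monotone. Identify the ordered set $\Omega$ with $\{0,\dots,q-1\}$ and add $-h_0\sum_i\sigma_i$ to \eqref{eq:H}. Then for every $\beta$, every instance of the disorder and every $F:\Omega^k\to[-1,1]$,
\[
\int_\R\dd h_0\,\big\la(Q_F-\la Q_F\ra)^2\big\ra\le\frac{4k(q-1)}{\beta n}.
\]
\item[(ii)] Suppose $\theta$ is not monotone. Then there are a bounded field $g$ and constants $d_0,\beta_0,\eta>0$ such that the model with field $h=d\,(g+\xi)$ is glassy for all $d\ge d_0$, all $\beta\ge\beta_0$ and all deterministic $\xi\in[-\eta,\eta]^\Omega$. If $q=2$, one can take $g$ Gaussian instead of bounded.
\end{enumerate}
\end{theorem}

For the $p$-spin ferromagnet the result is explicit. Let $\mathcal L(x)\equiv\coth x-1/x$, which increases from $\mathcal L(0)=0$ to $\mathcal L(\infty)=1$.

\begin{theorem}[The $p$-spin ferromagnet in a Gaussian field]\label{thm:pspin}
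Let $\Omega=\{\pm1\}$ and $\theta=J\sigma_1\cdots\sigma_p$ with $J>0$. Let $h(\sigma)=(h_0+HZ)\sigma$, where $Z$ is a standard Gaussian, $h_0\in\R$ and $H>0$. Put
\[
\lambda\equiv\sqrt{\frac2\pi}\,\frac{(p-1)\,d\,J}{H}.
\]
\begin{enumerate}
\item[(i)] If $\lambda<1$, then $\E\la(Q_k-\E\la Q_k\ra)^2\ra\to0$ for all $k$, $\beta$ and $h_0$.
\item[(ii)] Let $p\ge3$. Fix $\lambda\in(1,p-1]$ and $\beta_0$ with $\lambda\,\mathcal L(2\beta_0J)>1$. There are $d_0,\eta>0$ such that the model with this value of $\lambda$ is glassy for all $d\ge d_0$, $\beta\ge\beta_0$ and $|h_0|\le\eta d$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} For large $d$, part (ii) covers every $h_0\in[0,1]$. By Fatou's lemma, averaging over the perturbations of \cite{BCM} therefore does not make $Q_2$ concentrate. The hypergraph in \cite{BCM} has independent Bernoulli hyperedges with density $\gamma=d/p$. It can be coupled with ours so that the expected number of differing hyperedges is bounded. By Lemma~\ref{lem:tilt} below, Theorem~\ref{thm:pspin} holds for it as well.

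\medskip
To state the criterion, let $\pi$ be a law on the simplex of probability vectors on $\Omega$. Draw $\theta$ and $m_2,\dots,m_p\sim\pi$ independently, and set
\begin{equation}\label{eq:W}
W(a,c)\equiv\sum_{a_3,\dots,a_p}e^{\beta\theta(a,c,a_3,\dots,a_p)}\prod_{j=3}^pm_j(a_j),\qquad \hat m(a)\equiv\sum_cW(a,c)\,m_2(c).
\end{equation}
We say that $\pi$ solves the \emph{cavity equation} if the probability vector
\begin{equation}\label{eq:cavity}
m(a)\propto e^{\beta h(a)}\prod_{l=1}^{D}\hat m_l(a)
\end{equation}
has law $\pi$, where $h\sim\nu$, $D\sim\mathrm{Poi}(d)$ and the copies $\hat m_l$ of $\hat m$ are independent. A solution is carried by strictly positive vectors.

Given a solution, take independent copies $W_j$ of $W$ and independent vectors $m_j\sim\pi$, and set
\begin{equation}\label{eq:chain}
W^{(r)}\equiv W_1\diag(m_1)W_2\cdots\diag(m_{r-1})W_r,\qquad P^{(r)}(a,c)\propto m_0(a)\,W^{(r)}(a,c)\,m_r(c).
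\end{equation}
The probability measure $P^{(r)}$ is the cavity prediction for the law of two spins at distance $r$. Let $C^{(r)}$ be $P^{(r)}$ minus the product of its marginals. With $\kappa\equiv d(p-1)$, the growth rate of the spin glass susceptibility is
\begin{equation}\label{eq:Lambda}
\Lambda(\pi)\equiv\lim_{r\to\infty}\big(\kappa^r\,\E\|C^{(r)}\|_2^2\big)^{1/r}.
\end{equation}
The limit exists by Lemma~\ref{lem:birk}. The de Almeida--Thouless condition is $\Lambda(\pi)\le1$.

\begin{theorem}[Concentration forces stability]\label{thm:AT}
Fix any $\theta,\nu,d,\beta$ and $\nu_n\to\nu$. Let $(V,\pi)$ be a limit in law of $(V_n,\pi_n)$ along a subsequence. Almost surely on the event $\{V=0\}$, the law $\pi$ solves the cavity equation and $\Lambda(\pi)\le1$. Consequently, if every solution of the cavity equation has $\Lambda>1$, the model is glassy.
\end{theorem}

\section{Proof of the stability criterion}\label{sec:AT}

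The proof has three steps. We first describe the Gibbs measure locally when $V_n$ is small. We then bound the information shared across a hyperedge. Finally we show that unstable solutions violate this bound.

\subsection{Preliminary remarks}

Let $X_i\equiv(\one\{\sigma_i=a\}-\mu_i(a))_{a\in\Omega}$, so that $C_{ij}=\la X_iX_j^{\mathsf T}\ra$. Statements like the following are standard, see \cite{BC}.

\begin{lemma}[Bounded tilts and factorization]\label{lem:tilt}
Let $\mu,\mu'$ be probability measures on $\Omega^n$ with $\mu'\le B\mu$. Then
\[
V(\mu')\le B^2V(\mu),\qquad \frac1n\sum_i\|\mu_i'-\mu_i\|_2^2\le B\sqrt{V(\mu)}.
\]
Moreover, for independent uniform indices $j_1,\dots,j_l$, the mean of $\|\mu_{j_1\dots j_l}-\mu_{j_1}\otimes\dots\otimes\mu_{j_l}\|_1$ is at most $lq^lV(\mu)^{1/4}$.
\end{lemma}

\begin{proof}
Let $X=(X_i)_i\in\R^{nq}$, centred under $\mu$. Let $C$ and $C'$ be its covariance matrices under $\mu$ and $\mu'$, and let $x$ be its mean under $\mu'$. In the order of positive semidefinite matrices, $C'+xx^{\mathsf T}\preceq BC$. The norm $\|\cdot\|_2$ is monotone on such matrices, and $\|C\|_2=n\sqrt{V(\mu)}$. This gives the first two bounds.

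If $|f|\le1$ and $v=\la fX\ra$, then $\|v\|_2^2=\la f\,v\cdot X\ra\le(v^{\mathsf T}Cv)^{1/2}$, so $\|v\|_2^2\le\|C\|_2$. Hence $n^{-1}\sum_j\|\la fX_j\ra\|_1\le\sqrt q\,V(\mu)^{1/4}$. Apply this to the indicators of the values of $(\sigma_{j_1},\dots,\sigma_{j_{l-1}})$ and induct on $l$.
\end{proof}

For a matrix $A$ with positive entries, the Birkhoff coefficient is
\[
\tau(A)\equiv\tanh\frac{\Delta(A)}4,\qquad \Delta(A)\equiv\max_{a,a',c,c'}\ln\frac{A(a,c)A(a',c')}{A(a,c')A(a',c)}.
\]
It is unchanged by transposition and by multiplication with positive diagonal matrices. Birkhoff's theorem \cite{Bir} states that $\tau(A)$ is the Lipschitz constant of $x\mapsto\ln(Ae^x)$ for the seminorm $\|x\|_{\rm osc}\equiv\max x-\min x$. In particular $\tau(AA')\le\tau(A)\tau(A')$.

Put $K\equiv e^{2\beta\Theta}$. Any two entries of $W$ have ratio at most $K$. The next lemma is proved in Appendix~\ref{app:birk}.

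\begin{lemma}[Correlations and the Birkhoff coefficient]\label{lem:birk}
If $P$ is a strictly positive probability measure on $\Omega^2$ with marginals $P_1,P_2$, then
\begin{equation}\label{eq:birk}
(\min P_1)(\min P_2)\,\tau(P)\le\|P-P_1\otimes P_2\|_2\le8\,\tau(P).
\end{equation}
Let $\pi$ solve the cavity equation, and put $\chi_r\equiv\kappa^r\,\E\,\tau(W^{(r)})^2$ and $\chi_0\equiv1$. There is $c>0$ such that for all $r\ge1$
\[
c\chi_r\le\kappa^r\,\E\|C^{(r)}\|_2^2\le64\chi_r,\qquad\text{and}\qquad\Lambda(\pi)=\lim_{r}\chi_r^{1/r}=\inf_{r\ge1}\chi_r^{1/r}.
\]
\end{lemma}

\subsection{Step 1: Local structure of the Gibbs measure}

We work along the subsequence of Theorem~\ref{thm:AT}. In a Skorokhod coupling, choose $\delta_n\to0$ with $\Prob(|V_n-V|>\delta_n^3)\to0$. Put $\mathcal E_n\equiv\{V_n\le\delta_n^2\}$. Then, for every continuous function $\varphi$,
\begin{equation}\label{eq:gap}
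\Prob(\delta_n^3<V_n\le\delta_n)\to0,\qquad \E\big[\one_{\mathcal E_n}\varphi(\pi_n)\big]\to\E\big[\one_{\{V=0\}}\varphi(\pi)\big].
\end{equation}

Fix an integer $r\ge1$ and $\eps,t\in(0,1)$. Independently of everything else, mark each hyperedge as \emph{cut} with probability $\eps$, and put each vertex in a set $S$ with probability $t$. These marks do not change the Hamiltonian.

Choose roots in one of three ways: one uniform vertex, two independent uniform vertices, or the $p$ vertices of the hyperedge $e=1$. Let $U$ be the set of vertices at distance less than $r$ from the roots. Let $\mathcal N$ be the rooted marked hypergraph formed by $U$ and all hyperedges meeting $U$, and let $\mu_{\mathcal N}$ be the Gibbs marginal on its vertices.

The corresponding \emph{tree model} is grown from the roots down to depth $r$. In the third case the roots $o_1,\dots,o_p$ are joined by a hyperedge. Each vertex of depth less than $r$ has $\mathrm{Poi}(d)$ child hyperedges, each with $p-1$ new vertices, and carries a weight $e^{\beta h}$ with $h\sim\nu$. Each vertex of depth $r$ carries a weight $m\sim\pi$. Each hyperedge carries a weight $e^{\beta\theta}$. All these choices and the marks are independent. The product of the weights defines a Gibbs measure on the tree model. We write $\E_\pi$ for expectation in this model.

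\begin{lemma}[Local limit]\label{lem:local}
Let $F(\mathcal N,\mu_{\mathcal N})$ be bounded, invariant under relabelling of the vertices, and continuous in its second argument. For every continuous $\varphi$,
\[
\E\big[\one_{\mathcal E_n}\varphi(\pi_n)F(\mathcal N,\mu_{\mathcal N})\big]\to\E\big[\one_{\{V=0\}}\varphi(\pi)\,\E_\pi F\big].
\]
\end{lemma}

\begin{proof}
Let $\mu^-$ be the Gibbs measure after deleting the fields on $U$ and all hyperedges meeting $U$. The ratio $\mu/\mu^-$ and its inverse are bounded by a tight sequence of random variables. By Lemma~\ref{lem:tilt} and the first part of \eqref{eq:gap}, replacing $\mu$ by $\mu^-$ changes $\one_{\mathcal E_n}\varphi(\pi_n)$ by $o(1)$ in probability.

Explore $\mathcal N$ by breadth-first search. In the third case, the hyperedges other than the first form a Poisson process up to an error $o(1)$ in total variation. The shape, marks and interactions of $\mathcal N$ converge in total variation to those of the tree model. Condition on one shape of the tree model, on the labels of $U$, and on the deleted interactions and fields. Three facts hold under this conditioning.

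First, the hyperedges avoiding $U$ and the fields outside $U$ have their original law. Completing them with fresh disorder on $U$ gives an unconditioned copy of the model. By the argument of the first paragraph, the second part of \eqref{eq:gap} therefore holds for $\mu^-$ under the conditioning.

Second, the vertices of depth $r$ are uniformly chosen distinct vertices outside $U$, independent of $\mu^-$. Up to an error $o(1)$ in total variation they are i.i.d.\ uniform in $[n]$. Their marginals under $\mu^-$ are then i.i.d.\ with law $\pi(\mu^-)$. On $\{V(\mu^-)\le\delta_n^2\}$, Lemma~\ref{lem:tilt} shows that their joint law under $\mu^-$ is within $o(1)$ of the product of these marginals, in probability.

Third, $\mu_{\mathcal N}$ is obtained from this joint law by multiplying by the Boltzmann weights of the deleted terms and normalizing. This operation is continuous in the joint law and in the fields. In particular $\E_\pi F$ is jointly continuous in $(\pi,\nu)$.

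Since $\nu_n\to\nu$, these facts give the claimed limit for each shape. Summing over shapes ends the proof.
\end{proof}

\subsection{Step 2: The information shared across a cut hyperedge}

The next lemma does not involve the Hamiltonian. Let $S\subset[n]$, and let $A_v\subset S$, $v\in[n]$, be deterministic sets of size at most $L$. For a probability measure $\mu$ on $\Omega^n$, let $I_\mu(u,v)$ be the mutual information of $\sigma_{A_u}$ and $\sigma_{A_v}$. Let $\bar V(\mu)$ be the average over $(u,v)\in[n]^2$ of the $\|\cdot\|_1$ distance between their joint law and the product of their laws.

\begin{lemma}[An entropy inequality]\label{lem:entropy}
Let $(u_e,v_e)$, $e\le N$, be independent uniform elements of $[n]^2$, and let $k\ge1$. With probability at least $1-e^{-n}$, every probability measure $\mu$ on $\Omega^n$ satisfies
\[
\sum_{e\le N}I_\mu(u_e,v_e)\le|S|\ln q+\frac nk+N\eta_k+\frac Nk\ln\Big((k+1)^{q^{2L}}+kq^{kL}\,\bar V(\mu)\Big).
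\]
Here $\eta_k$ depends only on $k,q,L$ and tends to $0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
For $s\in(\Omega^S)^k$, let $I_s(u,v)$ be the mutual information of $\sigma_{A_u}$ and $\sigma_{A_v}$ under the empirical measure of the $k$ configurations in $s$. Put $Z(s)\equiv n^{-2}\sum_{u,v}e^{kI_s(u,v)}$. The variable $\exp(k\sum_eI_s(u_e,v_e))$ has mean $Z(s)^N$. By Markov's inequality and a union bound over the $q^{k|S|}$ values of $s$, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:union}
\sum_{e\le N}I_s(u_e,v_e)\le|S|\ln q+\frac nk+\frac Nk\ln Z(s)\qquad\text{for all }s.
\end{equation}
On this event take any $\mu$, and average \eqref{eq:union} over $k$ replicas from $\mu$ restricted to $S$. Mutual information is uniformly continuous on alphabets of size at most $q^L$. By the law of large numbers, $|\la I_s(u,v)\ra-I_\mu(u,v)|\le\eta_k$ with $\eta_k\to0$, uniformly in $\mu,u,v$. By Jensen's inequality it remains to bound $\la Z(s)\ra$.

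Suppose first that $k$ pairs are sampled from a product law $P_1\otimes P_2$. There are at most $(k+1)^{q^{2L}}$ possible empirical laws $P$. Each has probability at most $e^{-k\,\mathrm{KL}(P\|P_1\otimes P_2)}$ \cite[Chapter 11]{CT}, and this relative entropy is at least the mutual information of $P$. So the exponential of $k$ times the empirical mutual information has mean at most $(k+1)^{q^{2L}}$.

This exponential never exceeds $q^{kL}$. Replacing the product law by the true joint law therefore changes its mean by at most $kq^{kL}$ times the $\|\cdot\|_1$ distance between the two laws. Averaging over $u,v$ ends the proof.
\end{proof}

From now on, $A_v$ is the set of vertices of $S$ that can be reached from $v$ through at most $r$ uncut hyperedges. In the tree model with a root hyperedge, define
\[
\mathcal I(\pi;r,t,\eps)\equiv\E_\pi\big[I(\sigma_{A_{o_1}};\sigma_{A_{o_2}})\ \big|\ \text{the root hyperedge is cut}\big],
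\]
where $I$ is mutual information under the Gibbs measure of the tree.

\begin{proposition}[Upper bound]\label{prop:upper}
Almost surely on $\{V=0\}$, the law $\pi$ solves the cavity equation, and for all $r\ge1$ and all rational $t,\eps\in(0,1)$,
\begin{equation}\label{eq:upper}
\mathcal I(\pi;r,t,\eps)\le\frac{p\ln q}{\eps d}\,t.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:local} with one root $o$, with $r=1$, and with $F=f(\mu_o)$ for a continuous $f$. The left side equals $\E[\one_{\mathcal E_n}\varphi(\pi_n)\int f\dd\pi_n]$. Comparing with \eqref{eq:gap} gives
\[
\E\Big[\one_{\{V=0\}}\varphi(\pi)\Big(\int f\dd\pi-\E_\pi F\Big)\Big]=0.
\]
Since $\varphi$ and $f$ are arbitrary, this is the cavity equation.

Now fix $L$, and replace $A_v$ by the empty set whenever $|A_v|>L$. In the tree model with two separate roots, the spins of the two components are independent. So Lemma~\ref{lem:local} gives $\E[\one_{\mathcal E_n}\bar V(\mu)]\to0$.

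Condition on $S$, on the uncut hyperedges and on the number $N$ of cut hyperedges. The sets $A_v$ are then deterministic, while the pairs $(i(e,1),i(e,2))$ of the cut hyperedges are independent and uniform. Lemma~\ref{lem:entropy} holds for all measures simultaneously, so it applies to the Gibbs measure. We have $|S|/n\to t$ and $N/n\to\eps d/p$. Letting $n\to\infty$ and then $k\to\infty$, we obtain
\[
\one_{\mathcal E_n}\Big(\frac1n\sum_{e\text{ cut}}I_\mu\big(i(e,1),i(e,2)\big)-t\ln q\Big)_+\to0
\]
in probability. The convergence also holds in $L^1$, since the sum is at most $ML\ln q$.

Multiply by $\varphi(\pi_n)$ with $\varphi\ge0$ and take expectations. The hyperedges are exchangeable and $M/n\to d/p$ in $L^1$. Lemma~\ref{lem:local} with a root hyperedge thus gives
\[
\E\Big[\one_{\{V=0\}}\varphi(\pi)\Big(\frac{\eps d}{p}\,\mathcal I_L(\pi;r,t,\eps)-t\ln q\Big)\Big]\le0,
\]
where $\mathcal I_L$ is defined with the truncated sets. Hence \eqref{eq:upper} holds for $\mathcal I_L$, almost surely on $\{V=0\}$. Finally, $\mathcal I_L$ increases to $\mathcal I$ as $L\to\infty$.
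\end{proof}

\subsection{Step 3: Unstable solutions share too much information}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\pi$ solve the cavity equation, and suppose $\Lambda_\eps\equiv(1-\eps)\Lambda(\pi)>1$. There is $c>0$ such that, for all large $r$ and all $t\in[\Lambda_\eps^{-3r/2},2\Lambda_\eps^{-3r/2}]$,
\[
\mathcal I(\pi;r,t,\eps)\ge c\,\Lambda_\eps^{r/2}\,t.
\]
\end{proposition}

\begin{proof}
In this proof $\mu$, $X_u$ and $C_{uv}$ refer to the Gibbs measure of the tree model. The constants $c,C>0$ do not depend on $r$ or $t$. Put $\kappa_\eps\equiv(1-\eps)\kappa$, $y_l\equiv(1-\eps)^l\chi_l$ and $\alpha\equiv\frac1{12}\ln\Lambda_\eps$. By Lemma~\ref{lem:birk},
\begin{equation}\label{eq:y}
\Lambda_\eps^l\le y_l\le Ce^{\alpha l}\Lambda_\eps^l\qquad(l\ge0).
\end{equation}

\emph{A test function.} For $j=1,2$, let $\partial_j$ be the set of vertices of depth $r$ in $A_{o_j}$. Let $P$ be the joint law of $(\sigma_{\partial_1},\sigma_{\partial_2})$, and let $P'$ be the product of its two marginals. By the Markov property, the joint law of the spins in the subtrees of $o_1$ and $o_2$ has density $\mu_{o_1o_2}/(\mu_{o_1}\otimes\mu_{o_2})\le K^2$ with respect to the product of their laws. Hence $P\le K^2P'$. Define
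\[
Y\equiv\sum_{u\in\partial_1,\,v\in\partial_2}X_u^{\mathsf T}C_{uv}X_v.
\]
Writing $P(\cdot)$ and $P'(\cdot)$ for means, we have $P'(Y)=0$ and
\[
P(Y)=\sum_{u,v}\|C_{uv}\|_2^2,\qquad P'(Y^2)=\sum_{u,u'\in\partial_1}\ \sum_{v,v'\in\partial_2}\tr\big(C_{uv}C_{vv'}C_{v'u'}C_{u'u}\big).
\]
Recall that $\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P')$, and this is at most $I(\sigma_{A_{o_1}};\sigma_{A_{o_2}})$. Factor $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and apply the Cauchy--Schwarz inequality, first over the spins and then over the tree. This gives
\begin{equation}\label{eq:hell}
\big(\E_\pi P(Y)\big)^2\le(K+1)^2\ \mathcal I(\pi;r,t,\eps)\ \E_\pi P'(Y^2).
\end{equation}

\emph{First moment.} We use the multivariate Mecke formula \cite{LP} in the following form. Consider a sum over the copies of a fixed finite hypertree, called the skeleton, that contains the root hyperedge. Its expectation is the expected number of copies, times an expectation in the tree obtained by growing independent offspring from every vertex of the skeleton. Since $\pi$ solves the cavity equation, summing out the spins off the skeleton leaves independent weights of law $\pi$ on its vertices.

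Take as skeleton the path from $u$ to $v$, which has $2r+1$ hyperedges. Then $\mu_{uv}$ has the law of $P^{(2r+1)}$. By Lemma~\ref{lem:birk},
\begin{equation}\label{eq:first}
\E_\pi P(Y)=t^2\kappa_\eps^{2r}\,\E\|C^{(2r+1)}\|_2^2\ge c\,t^2y_{2r+1}.
\end{equation}

\emph{Second moment.} Put $\tau_{uv}\equiv\tau(\mu_{uv})$ for $u\ne v$, and $\tau_{uu}\equiv1$. If $w$ lies on the path from $u$ to $v$, then $\mu_{uv}=\mu_{uw}\diag(\mu_w)^{-1}\mu_{wv}$, so $\tau_{uv}\le\tau_{uw}\tau_{wv}$. By \eqref{eq:birk}, each trace in $P'(Y^2)$ is at most $8^4\,\tau_{uv}\tau_{vv'}\tau_{v'u'}\tau_{u'u}$.

Let $w$ be the last common vertex of the paths from $o_1$ to $u$ and to $u'$, and let $j$ be its depth. Thus $j=r$ exactly when $u=u'$. Define $w'$ and $j'$ in the same way from $v$ and $v'$. We single out the following segments:
\begin{itemize}
\item the path from $w$ to $w'$, of length $j+j'+1$;
\item if $j<r$, the two paths of length $r-j-1$ from $u$ and $u'$ up to their ancestors of depth $j+1$;
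\item if $j'<r$, the two analogous paths from $v$ and $v'$.
\end{itemize}
Each segment lies on two of the four paths $uv$, $vv'$, $v'u'$, $u'u$. Hence $\tau_{uv}\tau_{vv'}\tau_{v'u'}\tau_{u'u}$ is at most the product of the squared coefficients of the segments.

Take as skeleton the union of these four paths. The coefficient of a segment does not depend on the weights at its endpoints, and no other branch of the skeleton leaves it between its endpoints. So these coefficients are independent, and a segment of length $l\ge1$ has coefficient distributed as $\tau(W^{(l)})$. For $j<r$, the expected number of pairs $(u,u')$ is $t^2\kappa_\eps^{j}\big(\kappa_\eps^2+(p-2)\kappa_\eps\big)\kappa_\eps^{2(r-j-1)}$. For $j=r$ it is $t\kappa_\eps^r$. Therefore
\[
\E_\pi P'(Y^2)\le C\sum_{j,j'=0}^ry_{j+j'+1}\,z_jz_{j'},\qquad z_r\equiv t,\quad z_j\equiv t^2y_{r-j-1}^2\ \ (j<r).
\]
The term $j=j'=r$ equals $t^2y_{2r+1}$. By \eqref{eq:y}, the other terms sum to at most
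\[
Ce^{6\alpha r}\big((t\Lambda_\eps^r)^3+(t\Lambda_\eps^r)^4\big).
\]
Our choices of $t$ and $\alpha$ give $e^{6\alpha r}t\Lambda_\eps^r\le2$, so this is at most $Ct^2\Lambda_\eps^{2r}\le Ct^2y_{2r+1}$. Thus $\E_\pi P'(Y^2)\le Ct^2y_{2r+1}$. Together with \eqref{eq:hell} and \eqref{eq:first}, this yields
\[
\mathcal I(\pi;r,t,\eps)\ge c\,t^2y_{2r+1}\ge c\,t^2\Lambda_\eps^{2r}\ge c\,t\,\Lambda_\eps^{r/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:AT}}

Let $\pi$ be a solution with $\Lambda(\pi)>1$. Choose a rational $\eps$ with $\Lambda_\eps>1$. Proposition~\ref{prop:lower}, with $r$ large and $t$ rational, shows that $\pi$ violates \eqref{eq:upper}. So the first assertion follows from Proposition~\ref{prop:upper}.

Suppose the model is not glassy. By \eqref{eq:QV}, for some sequence $\nu_n\to\nu$ there are $c>0$ and $n_j\to\infty$ with $\Prob(V_{n_j}\le1/j)\ge c$. The pairs $(V_n,\pi_n)$ take values in a compact space, so they converge in law along a further subsequence. The limit has $\Prob(V=0)\ge c$. By the first assertion, some solution has $\Lambda\le1$. \hfill$\square$

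\section{Proofs for models in a random field}\label{sec:strong}

\subsection{Stability in a strong field}

When the field is of order $d$, most spins are nearly frozen. A fraction of order $1/d$ of them hesitate between two values, and these carry the correlations. We now turn this picture into a lower bound on $\Lambda$ that holds for all solutions of the cavity equation.

Fields matter only up to additive constants, so we view them in $\X\equiv\R^\Omega/\R\one$. We give $\X$ the norm $\|\cdot\|_{\rm osc}$ and the Lebesgue measure of the coordinates $(x(a)-x(c))_{a\ne c}$, which does not depend on $c$. Call a field $g$ \emph{regular} if it has a density $f$ on $\X$ that is either Gaussian or continuous with compact support.

For a probability vector $\rho$ on $\Omega$, let $s_2,\dots,s_p$ be i.i.d.\ with law $\rho$ and independent of $\theta$. The \emph{mean-field equation} is
\begin{equation}\label{eq:MF}
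\rho(a)=\Prob\big(\argmax(g+z_\rho)=a\big),\qquad z_\rho(a)\equiv\E\,\theta(a,s_2,\dots,s_p).
\end{equation}
Fix an orientation of each of the $\binom q2$ pairs of spin values. For pairs $\pa=(a,a')$ and $\pc=(c,c')$, with $s=(s_3,\dots,s_p)$, put
\[
\theta_{\pa\pc}\equiv\theta(a,c,s)-\theta(a',c,s)-\theta(a,c',s)+\theta(a',c',s).
\]
For $\beta\in(0,\infty]$ define the symmetric matrices
\[
\Gamma_{\pa\pc}(\rho)\equiv(p-1)\,\E\,\theta_{\pa\pc},\qquad G^\beta_{\pa\pc}(\rho)\equiv(p-1)\,\E\big[|\theta_{\pa\pc}|\,\mathcal L(\beta|\theta_{\pa\pc}|/2)\big],
\]
so that $G^\infty_{\pa\pc}=(p-1)\E|\theta_{\pa\pc}|$. The density of ties between $c$ and $c'$ is
\[
w_\pc(\rho)\equiv\int_{(0,\infty)^{q-2}}f(y_\zeta-z_\rho)\,\dd\zeta,\qquad y_\zeta(c)=y_\zeta(c')=0,\quad y_\zeta(a)=-\zeta_a\ \ (a\ne c,c').
\]
For $q=2$ this means $w_\pc=f(-z_\rho)$. Let $\Lambda_*(\rho,\beta)$ be the spectral radius of the non-negative matrix $(G^\beta_{\pa\pc}w_\pc)_{\pa,\pc}$. It is continuous and non-decreasing in $\beta\in(0,\infty]$.

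\begin{proposition}[A finite-dimensional criterion]\label{prop:strong}
Let $g$ be regular and $\beta_0\in(0,\infty)$. Suppose $\Lambda_*(\rho,\beta_0)>1$ for every solution $\rho$ of \eqref{eq:MF}. Then there are $d_0,\eta>0$ such that the model with field $d\,(g+\xi)$ is glassy for all $d\ge d_0$, $\beta\ge\beta_0$ and $\xi\in[-\eta,\eta]^\Omega$.
\end{proposition}

\begin{proof}
Suppose not. By Theorem~\ref{thm:AT} there is a sequence of parameters with $d\to\infty$, $\xi\to0$ and $\beta\to\beta_*\in[\beta_0,\infty]$, with solutions $\pi$ of the cavity equation such that $\Lambda(\pi)\le1$. All limits below are taken along this sequence or a subsequence.

\emph{The limit of the solutions.} Write $m\propto e^{\beta x}$ with $x\in\X$. Then \eqref{eq:cavity} reads
\begin{equation}\label{eq:x}
x=d\,(g+\xi)+\sum_{l\le D}u_l,\qquad u_l\equiv\beta^{-1}\ln\hat m_l\in[-\Theta,\Theta]^\Omega.
\end{equation}
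The field $g$ has a density and is independent of the sum. So with probability $1-o(1)$ the largest coordinate of $x$ exceeds all others by at least $\sqrt d$. Pass to a subsequence along which the law of $\argmax x$ converges to some $\rho$.

When all the inputs in \eqref{eq:W} have such a gap, each sum there is dominated by the term of the maximizers, with relative error $O(e^{-\beta(\sqrt d-2\Theta)})$. Hence, in law,
\begin{equation}\label{eq:frozen}
u_l\to\theta(\cdot,s_2,\dots,s_p),\qquad\beta^{-1}\ln W\to\theta(\cdot,\cdot,s_3,\dots,s_p).
\end{equation}
Each coordinate of $d^{-1}\sum_lu_l$ has variance at most $\Theta^2/d$, so this vector tends to $z_\rho$ in probability. Thus $x/d\to g+z_\rho$ in law, and $\rho$ solves \eqref{eq:MF}.

Let $\omega(y)$ be the infimum of the density of $x$ over the ball of radius $2\Theta$ around $y$. Since $f$ is bounded and uniformly continuous, \eqref{eq:x} gives
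\begin{equation}\label{eq:omega}
\sup_{y\in\X}\big|d^{\,q-1}\omega(y)-f(y/d-z_\rho)\big|\to0.
\end{equation}

\emph{A lower bound on $\Lambda$.} Let $T_W(y)\equiv\beta^{-1}\ln(We^{\beta y})$. This is a map from $\X$ to $\X$ with $\|T_W(y)\|_{\rm osc}\le2\Theta$. Its derivative $T_W'(y)$ is the stochastic matrix whose row $a$ is proportional to $W(a,\cdot)e^{\beta y(\cdot)}$.

In \eqref{eq:chain} write $m_j\propto e^{\beta x_j}$, and set $y_r\equiv x_r$ and $y_j\equiv x_j+T_{W_{j+1}}(y_{j+1})$ for $1\le j<r$. Then $T_{W^{(r)}}(x_r)=T_{W_1}(y_1)$. By Birkhoff's theorem and the chain rule,
\[
\tau(W^{(r)})\ge\big\|T_{W_1}'(y_1)\cdots T_{W_r}'(y_r)\big\|,
\]
in the operator norm on $\X$. Given all the $W$'s and $y_{j+1},\dots,y_r$, the density of $y_j$ is at least $\omega$. For a set $\mathcal R\subset\X$, define a linear operator on the quadratic forms $B$ on $\X$ by
\[
(\mathcal AB)(v)\equiv\kappa\,\E\int_{\mathcal R}\omega(y)\,B\big(T_W'(y)v\big)\,\dd y.
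\]
The last two observations give $|(\mathcal A^rB)(v)|\le\chi_r\|B\|\,\|v\|_{\rm osc}^2$. So the spectral radius of $\mathcal A$ is at most $\Lambda(\pi)\le1$.

\emph{The limit of $\mathcal A$.} The forms $B_\pa(v)\equiv(v(a)-v(a'))^2$ are a basis of the quadratic forms on $\X$. Fix $R>1$, and let $\mathcal R$ be the union over the pairs $\pc=(c,c')$ of the sets
\[
\mathcal R_\pc\equiv\big\{y:\ |y(c)-y(c')|\le R,\quad d/R\le y(c)-y(a)\le dR\ \text{ for all }a\ne c,c'\big\}.
\]
These sets are disjoint for large $d$. On $\mathcal R_\pc$ use the coordinates $b=y(c)-y(c')$ and $\zeta_a=(y(c)-y(a))/d$. By \eqref{eq:omega}, uniformly on $\mathcal R_\pc$,
\[
\kappa\,\omega(y)\,\dd y=\big((p-1)f(y_\zeta-z_\rho)+o(1)\big)\,\dd b\,\dd\zeta.
\]
On this set, each row of $T_W'(y)$ puts mass $o(1)$ outside $\{c,c'\}$. Let $\ell(x)\equiv1/(1+e^{-x})$ and $b_a\equiv\beta^{-1}\ln(W(a,c)/W(a,c'))$. Then, uniformly,
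\[
B_\pa\big(T_W'(y)v\big)=\big[\ell(\beta(b+b_a))-\ell(\beta(b+b_{a'}))\big]^2B_\pc(v)+o(\|v\|_{\rm osc}^2).
\]
By \eqref{eq:frozen}, the pair $(b_a,b_{a'})$ converges in law, and $b_a-b_{a'}$ converges to $\theta_{\pa\pc}$. Also $\ell(\beta\,\cdot)-\ell(\beta_*\cdot)\to0$ in $L^1(\R)$, where $\ell(\infty\,\cdot)$ is the unit step. So $\mathcal A$ converges for fixed $R$. Now let $R\to\infty$, using monotone convergence and the identity (Appendix~\ref{app:int})
\begin{equation}\label{eq:int}
\int_\R\big[\ell(\beta(b+x))-\ell(\beta b)\big]^2\dd b=|x|\,\mathcal L(\beta|x|/2).
\end{equation}
The limiting operator maps $B_\pa$ to $\sum_\pc G^{\beta_*}_{\pa\pc}w_\pc B_\pc$. The spectral radius is continuous in finite dimension, so $\Lambda_*(\rho,\beta_*)\le1$. This contradicts $\Lambda_*(\rho,\beta_*)\ge\Lambda_*(\rho,\beta_0)>1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dich}}

Part (i) is proved in Appendix~\ref{app:FKG}. For part (ii) we need a field in which the glassy instability, governed by $G^\infty$, occurs before any ferromagnetic instability, governed by $\Gamma$. The next lemma shows that there is room for this unless $\theta$ is monotone.

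Let $\rho_0$ be uniform on $\Omega$, and write $\Gamma=\Gamma(\rho_0)$ and $G=G^\infty(\rho_0)$. For a set $\mathcal C$ of pairs, $\Gamma_{\mathcal C}$ and $G_{\mathcal C}$ are the principal submatrices, and $\lambda_{\max}$ denotes the largest eigenvalue.

\begin{lemma}[A spectral test for monotonicity]\label{lem:PF}
If $\theta$ is not monotone, there is a non-empty set $\mathcal C$ of pairs with $\lambda_{\max}(\Gamma_{\mathcal C})<\lambda_{\max}(G_{\mathcal C})$.
\end{lemma}

\begin{proof}
Suppose there is no such set. Let $\mathcal C$ be a connected component of the graph that joins $\pa$ and $\pc$ when $G_{\pa\pc}>0$. Let $v$ be a unit top eigenvector of $\Gamma_{\mathcal C}$. Since $|\Gamma_{\pa\pc}|\le G_{\pa\pc}$,
\[
\lambda_{\max}(G_{\mathcal C})\le v^{\mathsf T}\Gamma_{\mathcal C}v\le|v|^{\mathsf T}G_{\mathcal C}|v|\le\lambda_{\max}(G_{\mathcal C}).
\]
So $|v|$ is the Perron vector of $G_{\mathcal C}$ and has no zero entry. Equality also forces $\mathrm{sign}(v_\pa v_\pc)\,\Gamma_{\pa\pc}=G_{\pa\pc}$ on $\mathcal C$.

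In every component, reverse the orientation of the pairs with $v_\pa<0$. Then $\E\theta_{\pa\pc}=\E|\theta_{\pa\pc}|$ for all $\pa,\pc$; across components both sides vanish. Since $\rho_0$ has full support, almost surely $\theta_{\pa\pc}\ge0$ for all $\pa,\pc$ and all values of $s$.

The orientation need not be transitive, so we define
\[
\phi(a)\equiv\sum_{\pc=(c,c')}\E\big[\theta(a,c,s)-\theta(a,c',s)\big].
\]
For $\pa=(a,a')$ we have $\phi(a)-\phi(a')=\sum_\pc\E\theta_{\pa\pc}\ge0$. If equality holds, then $\theta_{\pa\pc}$ vanishes almost surely for every $\pc$. By permutation invariance so does $\theta_{\pc\pa}$, and the orientation of $\pa$ is irrelevant.

Order $\Omega$ by the values of $\phi$, breaking ties arbitrarily. Then $\theta_{\pa\pc}\ge0$ whenever $a>a'$ and $c>c'$. By permutation invariance the same holds for every two arguments of $\theta$. On a product of chains, non-negativity of these mixed differences is equivalent to the lattice condition. So $\theta$ is monotone.
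\end{proof}

\emph{Construction of the field.} Take $\mathcal C$ from Lemma~\ref{lem:PF}. Necessarily $G_{\mathcal C}\ne0$, so we can choose $w>0$ with
\begin{equation}\label{eq:w}
w\,\lambda_{\max}(\Gamma_{\mathcal C})<1<w\,\lambda_{\max}(G_{\mathcal C}).
\end{equation}
Put $A\equiv4\Theta+2$, and let $\delta\in(0,1)$ be small. We give $g+z_{\rho_0}$ the density $\sum_{\pa\in\mathcal C}f_\pa+\sum_{a\in\Omega}f_a$ on $\X$, with the following terms.
\begin{itemize}
\item For $\pa=(a,a')\in\mathcal C$, use the coordinates $b=y(a)-y(a')$ and $(y(a)-y(c))_{c\ne a,a'}$. The function $f_\pa$ is $w(1-|b|/\delta)_+$ times a continuous probability density of the other coordinates, supported in $[A,A+1]^{q-2}$. Its mass is $w\delta$.
\item For $a\in\Omega$, the function $f_a$ is continuous, non-negative, and supported where $y(a)-y(c)\in[A,A+1]$ for all $c\ne a$. Its mass is $\frac1q-\frac{w\delta}2\,\#\{\pa\in\mathcal C:a\in\pa\}$, which is positive for small $\delta$.
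\end{itemize}
The total mass is one. The field $g$ is regular, and it is bounded if we choose the representative whose coordinates sum to zero.

\emph{Uniqueness of the mean-field solution.} Let $\rho$ solve \eqref{eq:MF}, and put $z\equiv z_\rho-z_{\rho_0}$ and $z_\pa\equiv z(a)-z(a')$. We have $\|z\|_{\rm osc}\le4\Theta$. So the maximizer of $y+z$ is $a$ on the support of $f_a$. On the support of $f_\pa$ it is $a$ or $a'$, according to the sign of $b+z_\pa$. Thus \eqref{eq:MF} becomes
\[
\rho=\rho_0+\sum_{\pa\in\mathcal C}v_\pa\,(\one_a-\one_{a'}),\qquad v_\pa\equiv w\int_0^{z_\pa}(1-|b|/\delta)_+\,\dd b.
\]
In particular $|v_\pa|\le w\delta/2$ and $v_\pa^2\le w\,v_\pa z_\pa$. Since $z_\rho$ is a polynomial in $\rho$, permutation invariance gives $z_\pa=(\Gamma_{\mathcal C}v)_\pa+O(\|v\|_2^2)$ for $\pa\in\mathcal C$, with a constant independent of $\delta$. Summing over $\pa$ we get
\[
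\|v\|_2^2\le\big(w\,\lambda_{\max}(\Gamma_{\mathcal C})+O(\delta)\big)\|v\|_2^2.
\]
By \eqref{eq:w}, this forces $v=0$ once $\delta$ is small enough. So $\rho_0$ is the only solution.

At $\rho_0$ the tie densities are $w_\pc=w$ for $\pc\in\mathcal C$. Hence $\Lambda_*(\rho_0,\infty)\ge w\,\lambda_{\max}(G_{\mathcal C})>1$. By continuity $\Lambda_*(\rho_0,\beta_0)>1$ for some finite $\beta_0$, and Proposition~\ref{prop:strong} applies.

\emph{Gaussian fields for $q=2$.} Now there is a single pair $\pa=(a,a')$, and $\Gamma(\rho)$ and $G^\infty(\rho)$ are numbers. Identify $\rho$ with $\rho(a)\in[0,1]$. Put $z(\rho)\equiv z_\rho(a)-z_\rho(a')$, so that $z'(\rho)=\Gamma(\rho)$. Let $\Phi$ be the standard Gaussian distribution function, and let $\psi\equiv\Phi'\circ\Phi^{-1}$, which vanishes exactly at $0$ and $1$.

As $\theta$ is not monotone, $G^\infty(\rho)>\max(\Gamma(\rho),0)$ for all $\rho\in(0,1)$. We can therefore choose $H>0$ and $\rho_*\in(0,1)$ with
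\[
\max_{\rho\in[0,1]}\psi(\rho)\Gamma(\rho)<H<\psi(\rho_*)\,G^\infty(\rho_*).
\]
Let $g(a)-g(a')$ be Gaussian with variance $H^2$ and mean $H\Phi^{-1}(\rho_*)-z(\rho_*)$. Then \eqref{eq:MF} says that $H\Phi^{-1}(\rho)-z(\rho)$ equals this mean. This function of $\rho$ has derivative $H/\psi-\Gamma>0$, so $\rho_*$ is the only solution. The tie density there is $\psi(\rho_*)/H$, whence $\Lambda_*(\rho_*,\infty)>1$. We conclude as before. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:pspin}}

\emph{Part (ii).} The field is $d\,(g+\xi)$ with $g(\sigma)=(H/d)Z\sigma$ and $\xi(\sigma)=h_0\sigma/d$, and the ratio $H/d$ is fixed by $\lambda$. In terms of $\bar m=\rho(+1)-\rho(-1)$, equation \eqref{eq:MF} reads
\[
\bar m=2\Phi\big(dJ\bar m^{p-1}/H\big)-1.
\]
For $\bar m\ne0$, the right side is strictly smaller in absolute value than
\[
\sqrt{\frac2\pi}\,\frac{dJ}{H}\,|\bar m|^{p-1}=\frac{\lambda}{p-1}|\bar m|^{p-1}\le|\bar m|.
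\]
So $\bar m=0$ is the only solution. There the tie density is $d/(2H\sqrt{2\pi})$, and $|\theta_{\pa\pa}|=4J$. Hence $\Lambda_*(\rho,\beta_0)=\lambda\,\mathcal L(2\beta_0J)>1$, and Proposition~\ref{prop:strong} applies.

\emph{Part (i).} Consider the tree model with one root, and freeze the spins of depth $r$ to arbitrary values. Write the marginal of a vertex in its own subtree as proportional to $e^{\beta x\sigma}$. Then $x=\pm\infty$ at depth $r$, and at the other vertices
\[
x=h_0+HZ+\sum_{l\le D}u_l,\qquad u_l=\beta^{-1}\artanh\Big(\tanh\beta J\prod_{j=2}^p\tanh\beta x_{l,j}\Big).
\]
Let $T(x)\equiv\beta^{-1}\artanh(\tanh\beta J\,\tanh\beta x)$. This function increases from $-J$ to $J$, and $|\partial u_l/\partial x_{l,j}|\le T'(x_{l,j})$. Let $x^-\le x^+$ be the extreme values of $x$ over the frozen spins. Then
\[
x^+-x^-\le\sum_{l,j}\big(T(x_{l,j}^+)-T(x_{l,j}^-)\big).
\]
The variables $x^\pm-HZ$ are independent of $Z$, and $\int_\R(T(y+b)-T(y))\dd y=2Jb$. The density of $HZ$ is at most $1/(H\sqrt{2\pi})$. Therefore
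\[
\E\big[T(x^+)-T(x^-)\big]\le\frac{2J}{H\sqrt{2\pi}}\,\E[x^+-x^-]\le\lambda\,\E\big[T(x_{1,2}^+)-T(x_{1,2}^-)\big].
\]
At the root, the left side is thus at most $2J\lambda^r$. The magnetization $\tanh\beta x$ is a Lipschitz function of $T(x)$.

In the finite model, let $\omega_i$ be the oscillation of the conditional mean of $\sigma_i$ over the values of the spins at distance $r$ from $i$. Local convergence to the tree gives $\limsup_n\E\omega_i\le C\lambda^r$, with $C$ independent of $r$. By the Markov property, $|\la\sigma_i\sigma_j\ra-\la\sigma_i\ra\la\sigma_j\ra|\le\omega_i$ whenever $j$ is at distance at least $r$ from $i$. Hence $\E V_n\to0$, and the thermal fluctuations vanish by \eqref{eq:QV}.

Moreover, $\la\sigma_i\ra$ is within $\omega_i$ of a bounded function of the depth-$r$ neighbourhood of $i$. The neighbourhoods of two uniform vertices are asymptotically independent. So the variance of $\la Q_k\ra=n^{-1}\sum_i\la\sigma_i\ra^k$ also tends to zero. \hfill$\square$

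\appendix
\section{Some technicalities}

\subsection{Proof of the inequalities \eqref{eq:QV}}\label{app:overlap}

We have
\[
\la Q^2\ra-\la Q\ra^2=\frac1{n^2}\sum_{i,j}\big(\|\mu_{ij}\|_2^2-\|\mu_i\otimes\mu_j\|_2^2\big)=V_n+\frac2{n^2}\sum_{i,j}\mu_i^{\mathsf T}C_{ij}\mu_j.
\]
The last sum is a variance, so it is non-negative. For $Q_F$, the covariance of the terms $i$ and $j$ is at most $\|\mu_{ij}^{\otimes k}-(\mu_i\otimes\mu_j)^{\otimes k}\|_1\le k\|C_{ij}\|_1$. The last inequality in \eqref{eq:QV} follows from the Cauchy--Schwarz inequality.

\subsection{Monotone interactions: Proof of Theorem \ref{thm:dich}(i)}\label{app:FKG}

Whatever the fields, the Gibbs measure satisfies $\mu(\sigma\vee\sigma')\mu(\sigma\wedge\sigma')\ge\mu(\sigma)\mu(\sigma')$. By the FKG inequality \cite{FKG}, increasing functions then have non-negative covariance. This applies to $\one\{\sigma_i\ge a\}$ and $\one\{\sigma_j\ge c\}$. These covariances sum, over $a,c\ge1$, to the covariance of $\sigma_i$ and $\sigma_j$. The entries of $C_{ij}$ are their mixed differences in $(a,c)$. Hence
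\[
\frac1{n^2}\sum_{i,j}\|C_{ij}\|_1\le\frac4{n^2}\sum_{i,j}\big(\la\sigma_i\sigma_j\ra-\la\sigma_i\ra\la\sigma_j\ra\big)=\frac4{\beta n}\,\frac{\dd}{\dd h_0}\Big\la\frac1n\sum_i\sigma_i\Big\ra.
\]
The last bracket lies in $[0,q-1]$. Integrate over $h_0$ and use \eqref{eq:QV}.

\subsection{Proof of Lemma \ref{lem:birk}}\label{app:birk}

Write $\Delta=\Delta(P)$. The quantity $P_1(a)P_2(c)=\sum_{a',c'}P(a,c')P(a',c)$ lies within a factor $e^{\Delta}$ of $P(a,c)$. Therefore
\[
\|P-P_1\otimes P_2\|_2\le\|P-P_1\otimes P_2\|_1\le\min(2,e^\Delta-1)\le8\tanh(\Delta/4).
\]
Conversely, let $x\equiv\max|P/(P_1\otimes P_2)-1|$. If $x<1$, then $\Delta\le2\ln\frac{1+x}{1-x}$, which means $\tau(P)\le x$. This bound is trivial if $x\ge1$. It gives the lower bound in \eqref{eq:birk}.

We have $\tau(P^{(r)})=\tau(W^{(r)})$. The two marginals of $P^{(r)}$ are at least $m_0/K$ and $m_r/K$. The vectors $m_0$ and $m_r$ are independent of each other and of $W^{(r)}$. So \eqref{eq:birk} gives the comparison with $\chi_r$, with $c=K^{-4}(\E[(\min m_0)^2])^2>0$. Finally, $\chi_{r+l}\le\chi_r\chi_l$ by submultiplicativity of $\tau$ and independence. Fekete's lemma ends the proof.

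\subsection{Proof of the identity \eqref{eq:int}}\label{app:int}

The case $\beta=\infty$ is immediate. Otherwise we may assume $x>0$. With $\alpha=\beta x/2$ and $y=\beta b+\alpha$, the difference in \eqref{eq:int} equals $\sinh\alpha/(\cosh\alpha+\cosh y)$. Differentiating $\int_\R(\cosh\alpha+\cosh y)^{-1}\dd y=2\alpha/\sinh\alpha$ in $\alpha$ gives
\[
\int_\R\frac{\sinh^2\alpha}{(\cosh\alpha+\cosh y)^2}\,\dd y=2\alpha\,\mathcal L(\alpha).
\]
Dividing by $\beta$ yields \eqref{eq:int}.

\end{document}
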